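# Monitoring Global Warming (Maintaining Soft Global Constraints during Search)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We speed up the filtering of the soft global constraints of van Hoeve, Pesant and Rousseau, where a cost variable bounds the violation from above. Consider a soft regular constraint with $n$ variables, $q$ states and a layered graph of size $N$. Under the Hamming or edit distance, known algorithms take $O(nN)$ time along one branch of the search tree. We maintain domain consistency along a branch in $O(N+nq^3\log n)$ time. If the lower bound on the cost variable may be off by a fixed factor $1+\varepsilon$, then $N^{1+o(1)}$ time suffices. For arbitrary nonnegative integer costs we maintain domain consistency in amortized time $q^3$ per domain value, up to factors polylogarithmic in the input size and the costs. We also filter the soft global cardinality constraint, with variable weights and convex piecewise linear penalties, in linear time from one minimum-cost flow.

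## 1 Introduction

When a problem is over-constrained, a constraint solver looks for an assignment that violates it as little as possible. A standard model, due to Petit, Régin and Bessière [17], gives each soft constraint a cost variable $z$ that bounds its violation. Van Hoeve, Pesant and Rousseau [12, 13] applied this model to the global cardinality constraint (`gcc`) and the `regular` constraint. Their two filtering theorems [12, Theorems 4 and 6] express domain consistency through shortest paths. Below, $n$ is the number of variables and $m$ is the sum of the domain sizes.

For the value-based soft `gcc`, the algorithm of [12] takes $O(m(m+n\log n))$ time. Zanarini, Milano and Pesant [22] reached $O(m\sqrt n)$ for both the value-based and the variable-based measure by using matchings. Their filtering was corrected in [19]. A weighted version is handled with flows in [14].

For the soft `regular` constraint, one call takes essentially linear time in the size $N$ of a layered graph. A solver, however, repeats the call whenever a domain shrinks. For the hard constraint, all calls along a branch of the search tree cost $O(N)$ together [16]. The incremental algorithms for soft and weighted versions [12, 7, 10, 15] update distances stored at the vertices of the graph. This can take $\Omega(n^2)$ time along a branch, even for a fixed automaton (Example 1). We know of no earlier subquadratic bound.

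Our main results remove this quadratic behaviour. The table gives total times per branch for an automaton with $q$ states. The earlier bounds come from updating or recomputing the stored distances, ignoring the logarithm in Dijkstra's algorithm.

| Violation measure | What is maintained | Earlier | This paper |
|---|---|---|---|
| Hamming, edit | domain consistency | $O(nN)$ | $O(N+nq^3\log n)$ |
| Hamming, edit | domain consistency on the $x_i$, lower bound on $z$ within $1+\varepsilon$ | $O(nN)$ | $\varepsilon^{-1}N^{1+o(1)}$ |
| given cost matrices, finite entries in $\{0,\dots,W\}$ | domain consistency | $O(mN)$ | $O(mq^3\log n+mq^2\log^4(mW))$ |

All three algorithms are deterministic. The second is within a factor $N^{o(1)}$ of the bound for the hard constraint, for fixed $\varepsilon$ and every automaton. It relies on a decremental flow algorithm [4]. The other two are elementary, and they improve on the earlier bounds once $N$ exceeds $q^3$ by a polylogarithmic factor. This is the case of a roster with fixed rules and a long horizon. The third needs the most work, since with arbitrary costs any value can lose its support at any time.

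The bounds are amortized over a branch and do not speed up a single call. We give reductions indicating that amortization is needed, and that the factor $q^3$ is needed by combinatorial algorithms that keep the exact bound on $z$.

For the soft `gcc` we add a simpler result about a single call. The $m-n$ shortest path computations of [12, Theorem 4] can be replaced by linear total work, for a weighted measure that contains both measures of [12].

Section 2 fixes the model. Section 3 treats the `gcc`, and Section 4, which is independent of it, treats the `regular` constraint. Section 5 extends the method to sums of soft constraints, and Section 6 concludes.

## 2 Background

Let $x_1,\dots,x_n$, with $n\ge2$, have nonempty finite domains $D_1,\dots,D_n$, and let $m$ be the initial value of $\sum_i|D_i|$. The domain $D_z\subseteq\mathbb N$ is an interval stored by its bounds, and $K$ denotes the current value of $\max D_z$. Arithmetic on costs takes constant time.

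**Definition 1 (Soft constraint).** A *violation measure* maps each tuple $\sigma\in D_1\times\dots\times D_n$ to $\mathbb N\cup\{\infty\}$. The associated soft constraint is $\operatorname{violation}(x_1,\dots,x_n)\le z$.

A value is *supported* if it occurs in a solution of the constraint within the current domains. The constraint is *domain consistent* if all values are supported. Let $\mu$ be the least violation within the current domains, and let $\mu(i,a)$ be the least violation subject to $x_i=a$. Then domain consistency means
$$\mu\le\min D_z\qquad\text{and}\qquad \mu(i,a)\le K\ \text{ for all } i \text{ and all } a\in D_i. \tag{1}$$
The second condition alone is *domain consistency on $\mathbf x$*.

**Definition 2 (Branch).** A *branch* is a sequence of events, each of which removes a value from some $D_i$ or lowers $K$. Events arrive one at a time and may depend on earlier answers. An algorithm *maintains domain consistency* if, initially and after each event, it removes exactly the unsupported values. An empty domain ends the branch with failure.

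Times per branch include initialization. They exclude a constant amount of time for receiving each reduction of $K$.

We use two results on flows, in Theorems 2 and 3(b) only.

**Theorem 1 ([3]; [4, Theorem 1.6]).** *Consider a directed graph with $e$ arcs whose capacities, costs and vertex demands are integers of absolute value $e^{O(1)}$.*

*(a) An integer minimum-cost flow can be computed deterministically in $e^{1+o(1)}$ time.*

*(b) Fix a threshold. A deterministic algorithm reports, after each of $u$ arc deletions or cost increases, whether some feasible flow has cost at most the threshold. Its total time is $(e+u)e^{o(1)}$.*

## 3 Soft Global Cardinality Constraint

Let $D_X$ be the union of the initial domains, and let $\#_d(\tau)$ be the number of occurrences of $d$ in a tuple $\tau$. Each variable has a price $r_i\in\mathbb N\cup\{\infty\}$. Each value has a penalty $f_d:\{0,\dots,n\}\to\mathbb N\cup\{\infty\}$ that is finite exactly on a nonempty interval $[\alpha_d,\beta_d]$ and is convex there. The penalties are given by their linear pieces, $\kappa$ in total.

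**Definition 3 (Weighted cost).** The weighted violation of the `gcc` is
$$\operatorname{violation}(\sigma)=\min_{\tau\in D_X^n}\Big(\sum_{i:\,\tau_i\ne\sigma_i}r_i+\sum_{d\in D_X}f_d(\#_d(\tau))\Big).$$

Let $[l_d,u_d]$ be the required range for the count of $d$. The value-based measure of [12] has $r_i=\infty$ and $f_d(c)=\max(l_d-c,\,0,\,c-u_d)$. The variable-based measure has $r_i=1$, with $f_d$ zero on $[l_d,u_d]$ and infinite elsewhere. In both cases $\kappa=O(m)$.

### 3.1 Graph Representation

The vertices are the variables, the values, and two *hubs* $h$ and $t$. Each variable supplies one unit, each value $d$ absorbs $\alpha_d$ units, and $t$ absorbs the rest. The arcs are:

- $(x_i,d)$ for $d\in D_i$, with capacity 1 and cost 0;
- $(x_i,h)$ if $r_i<\infty$, with capacity 1 and cost $r_i$;
- $(h,d)$ for $d\in D_X$, with capacity $n$ and cost 0;
- one arc $(d,t)$ for each piece of $f_d$, with its length as capacity and its slope as cost.

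We add the constant $\sum_d f_d(\alpha_d)$ to the cost of every flow.

A pair $(\sigma,\tau)$ of finite cost in Definition 3 gives a flow of the same cost. Send the unit of $x_i$ to $\tau_i$, through $h$ if $\tau_i\neq\sigma_i$, and fill the pieces from left to right. Conversely, an integer flow takes the unit of each $x_i$ to some value $\tau_i$. Put $\sigma_i=\tau_i$ if the unit avoids $h$, and choose any $\sigma_i\in D_i$ otherwise. By convexity, $\operatorname{violation}(\sigma)$ is at most the cost of the flow. Hence $\mu$ is the minimum cost of a flow, and the constraint fails if no flow exists.

Let $\mu+\gamma(u,v)$ be the least cost of an integer flow that uses the arc $(u,v)$, with $\gamma=\infty$ if there is none. The same argument with $D_i=\{d\}$ gives
$$\mu(i,d)=\mu+\min\{\gamma(x_i,d),\gamma(x_i,h)\}. \tag{2}$$

### 3.2 Cost-Based Filtering

**Theorem 2.** *For the measure of Definition 3, all $\mu(i,d)$ can be computed in $O(m+\kappa)$ time from an integer minimum-cost flow. If the finite prices and slopes are polynomially bounded in $m+\kappa$, domain consistency can therefore be achieved in $(m+\kappa)^{1+o(1)}$ time.*

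**Proof.** Let $\operatorname{dist}$ denote distance in the residual graph, which has no negative circuit. If $(x_i,v)$ carries flow, then $\gamma(x_i,v)=0$. Otherwise $\gamma(x_i,v)$ is the cost of the arc plus $\operatorname{dist}(v,x_i)$. This standard fact [1] also underlies [12, Theorem 4].

Let $R$ be the residual graph without the hubs. All its arcs have cost zero. Consider an arc $(x_i,d)$ without flow, which is an arc of $R$. If its ends lie in one strongly connected component of $R$, then $\gamma(x_i,d)=0$. If not, every path from $d$ to $x_i$ visits a hub, so
$$\gamma(x_i,d)=\min_{c\in\{h,t\}}\big(\operatorname{dist}(d,c)+\operatorname{dist}(c,x_i)\big).$$
By (2), it remains to find the distances from and to the hubs.

For a hub $c$ and a vertex $v$ of $R$, let $\lambda_c(v)$ be the least cost of a residual arc $(c,u)$ such that $u$ reaches $v$ in $R$. One pass over the components of $R$ in topological order computes $\lambda_c$. Let $c'$ be the other hub. Shortest paths may be taken simple, so
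$$\operatorname{dist}(c,c')=\min_{(v,c')}\big(\lambda_c(v)+\operatorname{cost}(v,c')\big),\qquad
\operatorname{dist}(c,v)=\min\{\lambda_c(v),\ \operatorname{dist}(c,c')+\lambda_{c'}(v)\},$$
where the first minimum is over residual arcs. Reversing all arcs gives the distances to the hubs. The last claim follows from (1) and Theorem 1(a). ∎

The proof extends van Hoeve's use of components for the soft `alldifferent` [11], which [12] applies when all lower bounds are zero. Schmied and Régin [20] bound distances for the cost-`gcc` by routing through landmarks. Here two landmarks give exact answers. For the two unweighted measures, almost-linear time already follows from [22, 19] and Theorem 1(a), so the contribution of Theorem 2 is the weighted case.

## 4 Soft Regular Constraint

Let $M=(Q,\Sigma,\delta,q_0,F)$ be a deterministic finite automaton with $|\delta|$ transitions, and let $D_i\subseteq\Sigma$. Put $q=|Q|$ and $N=n(|\delta|+q+|\Sigma|)$.

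### 4.1 Cost Definition

The two measures of [12] are the least Hamming distance and the least edit distance from $\sigma$ to a string accepted by $M$. We call them the *unit-cost measures*.

The definition in [12] equates this distance with $z$, but its filtering conditions test only the inequality of Definition 1. We keep the inequality, because equality is NP-hard. Indeed, given a CNF formula, let $M$ accept the strings $jy$ in which the bit string $y$ falsifies clause $j$, and fix $x_1$ to an unused symbol. The Hamming distance is then at least 2 exactly when $y$ satisfies the formula.

For general costs we use matrices indexed by $Q\times Q$, with
$$(A\otimes B)(p,r)=\min_{p'}\big(A(p,p')+B(p',r)\big),\qquad \operatorname{val}(A)=\min_{f\in F}A(q_0,f).$$

**Definition 4 (Matrix cost).** Given a matrix $A_{i,a}$ with entries in $\{0,\dots,W\}\cup\{\infty\}$ for each $i$ and $a\in D_i$, where $W\ge1$, let
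$$\operatorname{violation}(a_1,\dots,a_n)=\operatorname{val}(A_{1,a_1}\otimes\dots\otimes A_{n,a_n}).$$

This covers costs on transitions, as in `cost-regular` [7]. It also covers weighted Hamming and edit distances, defined by cheapest alignments. For these, let $A_{i,a}(p,r)$ be the least cost of aligning the one-letter string $a$ with a string that leads from $p$ to $r$. This is correct because an alignment of $a_1\cdots a_n$ splits into $n$ such pieces. Each matrix takes $O(|\delta|+q^3)$ time to compute by shortest paths.

### 4.2 Graph Representation

For the unit-cost measures we use the layered graph of [12], written so that its arc lengths never change. The graph $\mathcal G$ has a vertex $p^i$ for each $p\in Q$ and $0\le i\le n$. Its source is $q_0^0$, and each $f^n$ with $f\in F$ has an arc of length 0 to a sink. For $1\le i\le n$ and each transition $\delta(p,a)=r$ there are:

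- a *match arc* $(p^{i-1},r^i)$ with label $a$ and length 0, present while $a\in D_i$;
- a *substitution arc* $(p^{i-1},r^i)$ of length 1.

For the edit distance we add *deletion arcs* $(p^{i-1},p^i)$ for all states, and *insertion arcs* $(p^i,r^i)$ for all transitions and all $0\le i\le n$. Both have length 1. Substitution and deletion arcs are called *neutral*, since they can be used whatever the value of $x_i$. The graph has size $O(N)$.

Walks from source to sink describe alignments with accepted strings. Hence $\mu$ is the length of a shortest such walk. Likewise, $\mu(i,a)$ is the least length of a walk that enters layer $i$ by a neutral arc or by a match arc labelled $a$.

**Example 1.** Let $M$ accept $a^*\cup b^*$, with the Hamming distance, $D_i=\{a,b\}$ and $D_z=[0,n]$. Remove $a$ from $D_1,\dots,D_n$ in turn. The $j$th removal raises the distance to the state that reads $a$'s in each of the layers $j,\dots,n$. Thus distances change $n(n+1)/2$ times, although nothing is ever filtered.

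To avoid storing these distances we use a well-known device, applied to marginals under updates in [6].

**Definition 5 (Product tree).** The *product tree* of a sequence of matrices is a balanced binary tree with these matrices at its leaves, in order. Each inner node stores the $\otimes$-product of its two children.

### 4.3 Filtering with Unit Costs

With unit costs, filtering starts only when the budget is used up. This is familiar from other variable-based measures [17]. From then on we can proceed as for the hard constraint [16].

**Lemma 1.** *For a unit-cost measure, the constraint is domain consistent on $\mathbf x$ while $\mu\le K-1$. From the first moment at which $\mu\ge K$, domain consistency can be maintained for the rest of the branch in $O(N)$ time.*

**Proof.** Every match arc has a parallel substitution arc, so $\mu(i,a)\le\mu+1$. This proves the first claim.

When $\mu\ge K$, compute the distances from the source and to the sink. Lengths are 0 or 1, so this takes $O(N)$ time. Fail if $\mu>K$. Otherwise fix $z=K$, so that any later reduction of $K$ fails.

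Let $T$ consist of the arcs on shortest source-sink walks. The length of an arc of $T$ is the difference between the distances of its ends from the source. So every source-sink walk in $T$ has length $K$, and a circuit in $T$ would have length 0. Circuits consist of insertion arcs, so $T$ is acyclic.

Later events only delete arcs. The walks of length at most $K$ are therefore exactly the surviving source-sink paths of $T$. Repeatedly delete every vertex other than the source that has no incoming arc, and every vertex other than the sink that has no outgoing arc. As $T$ is acyclic, this leaves exactly the arcs on such paths, in $O(N)$ total time.

Count the surviving neutral arcs for each $i$, and the surviving match arcs for each $(i,a)$. Remove $a$ from $D_i$ when both counts are zero. This needs one scan of $D_i$ when the neutral count reaches zero, and otherwise constant time per deleted arc. ∎

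**Theorem 3.** *Consider the soft `regular` constraint with the Hamming or edit distance.*

*(a) Domain consistency can be maintained along any branch in $O(N+nq^3\log n)$ time.*

*(b) Domain consistency on $\mathbf x$ can be maintained along any branch in $N^{1+o(1)}$ time. For $0<\varepsilon\le1$, in $\varepsilon^{-1}N^{1+o(1)}$ time one can also keep $\min D_z\ge\mu/(1+\varepsilon)$, removing only unsupported values.*

**Proof.** By Lemma 1, it suffices to detect the first moment at which $\mu\ge K$, and to update $\min D_z$ until then.

(a) Let $S_i(p,r)$ be the least length of an arc from $p^{i-1}$ to $r^i$. Let $J(p,r)$ be the distance from $p^i$ to $r^i$. The matrix $J$ is the same in all layers and never changes. Then
$$\mu=\operatorname{val}(J\otimes S_1\otimes J\otimes\dots\otimes S_n\otimes J).$$
Build the product tree of this sequence in $O(N+nq^3)$ time. Maintain the $S_i$ by counting the match arcs between each pair of vertices.

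An entry of a leaf changes at most once, from 0 to 1. Hence an entry of a node with $k$ leaves below it is either always infinite or rises by at most $k$ in total. So each level of the tree sees $O(nq^2)$ increases along the branch.

For each finite entry $(p,r)$ of an inner node, store the number of middle states $p'$ that attain the minimum. Pass the increases of its children to the node one at a time. Each affects at most $q$ of these numbers. When a number reaches zero, the entry has increased, and we recompute it and its number in $O(q)$ time. Every increase thus costs $O(q)$, for a total of $O(nq^3\log n)$. We recompute $\mu$ in $O(q)$ time whenever a root entry changes.

(b) Let $e$ be the initial number of arcs of $\mathcal G$. A finite $\mu$ is at most $e$, so we may use $K'=\min(K,e+1)$ in the test $\mu\le K-1$. Add a new source with an arc of cost $-K'$ to the old one. Give all arcs capacity 1, subdivide parallel arcs and loops, and ask for one unit of flow to the sink.

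A flow of cost at most $-1$ exists exactly when $\mu\le K-1$. Removing a value deletes arcs, and lowering $K'$ increases a cost. There are $O(N)$ such updates, so Theorem 1(b) detects the required moment in $N^{1+o(1)}$ time.

For the bound on $z$, run $O(\varepsilon^{-1}\log N)$ more copies on $\mathcal G$, with thresholds $0,1,(1+\varepsilon),(1+\varepsilon)^2,\dots$ up to the first one above $e$. If $\vartheta$ is the largest threshold exceeded by $\mu$, remove all values up to $\vartheta$ from $D_z$. The next threshold is not exceeded, so $\mu\le(1+\varepsilon)\min D_z$. ∎

### 4.4 Filtering with Arbitrary Costs

Lemma 1 fails for general costs, where each pair $(i,a)$ has its own slack $K-\mu(i,a)$. A product tree evaluates any one slack quickly, but we cannot afford to evaluate all of them after each event. We let each pair specify when it needs attention.

**Definition 6 (Counters and monitors).** A *counter* holds a value in $\mathbb Z\cup\{\infty\}$ that never decreases. Counters change in batches. An *alarm* on a counter rings once, after the first batch that brings the counter to a chosen level or above. A *monitor* is a procedure that may read counters and set or cancel alarms. It runs at the start, and afterwards only when some of its alarms ring, in which case it is told which ones.

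For a *sum* of counters, one can detect the crossing of a threshold by sharing the slack among the counters and restarting when it has halved. This idea is from Cormode, Muthukrishnan and Yi [5]. Qiao, Gan and Tao [18] combine it with a tree of intervals.

We need it for a shortest path, where an arc may grow without using up any slack. We obtain it by rounding reduced lengths, as in scaling algorithms [9], and following the rounded distances by the method of Even and Shiloach [8].

**Lemma 2.** *Let $H$ be an acyclic graph with $e$ arcs and $O(e)$ vertices, in which no path has more than $\ell\ge1$ arcs. Suppose that the arc lengths are counters, and that the distance from $s$ to $t$ is initially $-g_0\le0$. There is a monitor that reports exactly at the first batch that makes this distance positive. It keeps at most one alarm per arc and takes $O(e\ell\log(g_0+2))$ steps in total, counting each alarm operation as one step.*

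**Proof.** The monitor works in phases. At the start of a phase it computes the current distance $\pi(v)$ from $s$ to every vertex $v$, in $O(e)$ time. It reports if $\pi(t)>0$. Otherwise it discards the vertices with $\pi(v)=\infty$ and sets
$$g=-\pi(t),\qquad \theta=\Big\lfloor\frac g{2\ell}\Big\rfloor+1,\qquad \Lambda=\Big\lfloor\frac g{2\theta}\Big\rfloor .$$
These numbers and $\pi$ stay fixed during the phase, and they satisfy
$$\ell(\theta-1)\le g/2,\qquad \theta\Lambda\le g/2<\theta(\Lambda+1),\qquad \Lambda<\ell. \tag{3}$$

For an arc $(u,v)$ of current length $w(u,v)$, define
$$\bar w(u,v)=w(u,v)+\pi(u)-\pi(v),\qquad
\rho(u,v)=\min\{\lfloor\bar w(u,v)/\theta\rfloor,\ \Lambda+1\}.$$
Both are nonnegative and never decrease. Every $s$–$t$ path $P$ has $w(P)=\bar w(P)-g$. The $\rho$-distance from $s$ to $t$ starts at 0. The phase ends, and the next one starts immediately, when it exceeds $\Lambda$.

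*No report is missed.* While the phase lasts, some $s$–$t$ path $P$ has $\rho(P)\le\Lambda$. Each of its arcs has $\rho\le\Lambda$, and hence $\bar w\le\theta\rho+\theta-1$. By (3),
$$\bar w(P)\le\theta\Lambda+\ell(\theta-1)\le g,$$
so $w(P)\le0$.

*There are few phases.* When the phase ends, every $s$–$t$ path has $\bar w(P)\ge\theta(\Lambda+1)>g/2$. So either the monitor reports, or the next phase has an integer slack $g'<g/2$, that is, $g'+1\le(g+1)/2$. There are thus $O(\log(g_0+2))$ phases.

*Each phase is cheap.* On each arc with $\rho(u,v)\le\Lambda$, keep an alarm at the level
$$\theta(\rho(u,v)+1)-\pi(u)+\pi(v).$$
It rings exactly when $\rho(u,v)$ changes, which happens at most $\Lambda+1\le\ell$ times. So the monitor knows all the rounded lengths after every batch, at a cost of $O(e\ell)$ steps per phase.

To follow the $\rho$-distance, keep integer labels $y(v)$, initially zero, with $y(v)\le y(u)+\rho(u,v)$ on all arcs. Call an arc *tight* if equality holds. While some $v\ne s$ has $y(v)\le\Lambda$ and no tight incoming arc, add one to $y(v)$. This preserves the inequalities, as does an increase of $\rho$. So $y(v)$ never exceeds the $\rho$-distance to $v$.

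When the process stops, tight arcs lead back to $s$ from every $v$ with $y(v)\le\Lambda$, because $H$ is acyclic. Hence the phase is over exactly when $y(t)=\Lambda+1$. We store the number of tight arcs entering each vertex. A change of $\rho$ then takes constant time, and a change of $y(v)$ takes time proportional to the degree of $v$. Each label changes at most $\ell$ times, so the phase takes $O(e\ell)$ steps. ∎

The bound does not depend on how often the counters change. This allows many monitors to share them.

**Theorem 4.** *For the measure of Definition 4, with the matrices given, domain consistency can be maintained along any branch in time*
$$O\big(mq^3\log n+mq^2\log^2 n\,\log m\,\log(nW)\big).$$

**Proof.** Let $P_i$ be the entrywise minimum of the $A_{i,a}$ over $a\in D_i$. Since $\otimes$ distributes over the entrywise minimum,
$$\mu=\operatorname{val}(P_1\otimes\dots\otimes P_n),$$
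and $\mu(i,a)$ is the same expression with $A_{i,a}$ in place of $P_i$.

*The counters.* Maintain the product tree of $P_1,\dots,P_n$. For each entry of $P_i$, keep the values of $D_i$ in a doubly linked list, sorted by that entry of $A_{i,a}$. Initialization takes $O(nq^3+mq^2\log m)$ time. A removal updates one leaf in $O(q^2)$ time and its ancestors in $O(q^3\log n)$ time, and these changes form one batch.

Domains only shrink, so every entry in the tree is a counter. So is $-K'$, where $K'=\min(K,nW)$. Finite violations are at most $nW$, so $\mu(i,a)\le K$ is equivalent to $\mu(i,a)\le K'$.

*The monitors.* Fix $i$ and $a\in D_i$. The siblings of the nodes on the path from leaf $i$ to the root partition the other positions into at most $\lceil\log_2n\rceil$ intervals. List their matrices from left to right, and insert $A_{i,a}$ at the place of $i$. The resulting list $B_1,\dots,B_k$ satisfies
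$$\mu(i,a)=\operatorname{val}(B_1\otimes\dots\otimes B_k).$$

Let $H_{i,a}$ have layers $0,\dots,k$, each a copy of $Q$. Join $p$ in layer $j-1$ to $r$ in layer $j$ by an arc whose length is the counter $B_j(p,r)$. Add an arc of length $-K'$ from a vertex $s$ to $q_0$ in layer 0, and arcs of length 0 from the accepting states in layer $k$ to a vertex $t$. After every batch, the $s$–$t$ distance is $\mu(i,a)-K'$.

If this distance is positive initially, put $(i,a)$ in a removal queue. Otherwise start the monitor of Lemma 2, with $e=O(q^2\log n)$, $\ell=O(\log n)$ and $g_0\le nW$. Each counter keeps its alarms in a heap ordered by level. A heap holds at most $m$ alarms, one per monitor.

*Processing an event.* First update the counters. Then inspect the top of the heap of each changed counter, extract the alarms that ring, and run their monitors. Pairs whose monitors report join the queue. Remove the queued values one at a time, treating each removal as a further event. The monitor of a removed value is cancelled. When the queue is empty, remove the values below $\mu$ from $D_z$. Here $\mu$ is read from the root whenever the tree has changed.

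*Correctness.* A queued pair has $\mu(i,a)>K$, and this remains true as the domains shrink. When the queue is empty, Lemma 2 gives $\mu(i,a)\le K$ for every remaining pair. Thus (1) holds, and only unsupported values have been removed.

*Time.* There are at most $m$ removals, so the tree updates and heap inspections cost $O(mq^3\log n)$. Each of the $m$ monitors takes $O(q^2\log^2n\log(nW))$ steps, and a step costs $O(\log m)$ time. ∎

For a fixed automaton and polynomially bounded costs, a whole branch thus takes $O(n\log^4n)$ time. With unit costs it takes $O(n\log n)$ time by Theorem 3(a).

### 4.5 Limits

We first explain the gap between the two parts of Theorem 3.

**Proposition 1.** *Whether a graph on $\nu$ vertices has a 4-clique can be decided by maintaining domain consistency, under the Hamming distance, along one branch with $n=6\nu$, $q=4\nu+1$ and $N=O(\nu^3)$. The additional work is $O(\nu^3)$.*

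**Proof.** Number the vertices $1,\dots,\nu$. The states are $q_0$ and $[v,j]$ for each vertex $v$ and $0\le j\le3$. The states $[v,3]$ accept. The symbols act as follows.

- A symbol $v$ leads from $q_0$ and from $[v,0]$ to $[v,0]$.
- A symbol $(v,v')$ leads from $[v,j]$ to $[v',j+1]$ for $j\le2$.
- A symbol $\bar v$ loops at $[v,3]$.
- The symbol $\#$ loops at all states $[v,0]$ and $[v,3]$.
- The symbol $\bot$ has no transitions.

The first $\nu$ variables have domain $\{1,\dots,\nu,\bot\}$, and the last $\nu$ have domain $\{\bar1,\dots,\bar\nu,\bot\}$. Between them is a block of four variables for each vertex $c$. Its first three domains contain $\#$ and all $(v,v')$ such that $v,v',c$ form a triangle. Its fourth domain is $\{\#\}$. Take $D_z=[0,n]$, so that no value of an $x_i$ is ever filtered.

In round $u=1,\dots,\nu$, shrink $D_u$ to $\{u,\bot\}$ and $D_{n+1-u}$ to $\{\bar u,\bot\}$. Read $\min D_z=\mu$, and then shrink both domains to $\{\bot\}$.

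At the reading, the $2(u-1)$ outermost positions cost one each. So $\mu=2(u-1)$ exactly when an accepted string agrees with all the other domains. Such a string passes from $[u,0]$ to $[u,3]$ on consecutive symbols $(u,v),(v,v'),(v',u)$. These lie in one block $c$, so $u,v,v',c$ form a clique. Conversely, a 4-clique containing $u$ gives such a string. ∎

Improving Theorem 3(a) to $O(N+nq^{3-\varepsilon})$, with $0<\varepsilon\le1$, would thus detect 4-cliques in $O(\nu^{4-\varepsilon})$ time. As far as we know, this has been achieved only with fast matrix multiplication. An exact bound on $z$ in $N^{1+o(1)}$ time would detect them in $\nu^{3+o(1)}$ time.

Our second reduction concerns amortization. In the *orthogonal vectors* problem we are given nonempty sets $U_1,\dots,U_\nu,V_1,\dots,V_\nu\subseteq\{1,\dots,k\}$ and ask whether some $U_j$ and $V_l$ are disjoint. An algorithm with time $\nu^{2-\varepsilon}k^{O(1)}$ would refute the Strong Exponential Time Hypothesis [21].

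**Proposition 2.** *Let $0<\varepsilon<1$. Suppose that domain consistency under the Hamming distance can be maintained with initialization time $n^{2-\varepsilon}(q+|\Sigma|)^{O(1)}$, and with worst-case time $n^{1-\varepsilon}(q+|\Sigma|)^{O(1)}$ for each event that causes no filtering. Then orthogonal vectors can be solved in $\nu^{2-\varepsilon}k^{O(1)}$ time.*

**Proof.** Let $M$ read a symbol $c\in\{1,\dots,k\}$ and then accept any sequence of two-symbol blocks of the form $(\mathit{skip},c')$, with $c'\in\{1,\dots,k\}$ arbitrary, or $(\mathit{test},c)$. This takes $3k+1$ states. Put
$$D_1=\{1,\dots,k\},\qquad D_{2j}=\{\mathit{skip},\mathit{test}\},\qquad D_{2j+1}=U_j,\qquad D_z=\{0\}.$$
While $D_1$ is nonempty, only a value $\mathit{test}$ can be unsupported. In $D_{2j}$ this happens exactly when $U_j\cap D_1=\emptyset$.

For each $l$, shrink $D_1$ to $V_l$ by at most $k$ events. Answer yes if the algorithm filters a value or exceeds its time bound. Otherwise undo its memory writes and go to the next $l$. ∎

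## 5 Aggregating Soft Constraints

A common way to combine soft constraints is to bound the sum of their violations. In a roster, for example, each employee has a soft `regular` constraint on a separate row, and all rows share one budget.

Such a sum is again a measure as in Definition 4. Pad the state sets to a common size and concatenate the rows. Between two rows, multiply by a matrix that is 0 from each accepting state to the next initial state and infinite elsewhere, absorbing it into the preceding matrices. Theorem 4 then applies to the whole sum, with $q$ the largest number of states.

Lemma 2 also handles overlapping scopes of bounded treewidth. Here the constraint graph joins two variables if they occur in a common scope.

**Theorem 5.** *Fix $k\ge1$. Let the violation be a sum of cost tables with entries in $\{0,\dots,W\}\cup\{\infty\}$, whose constraint graph has treewidth at most $k$. Let $\nu$ be the total number of variables and tables, and let $d\ge2$ bound the domain sizes. Then domain consistency of the constraint that this sum is at most $z$ can be maintained along any branch in $\nu\,d^{O(k)}\log^4(\nu W)$ time.*

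**Proof.** For fixed $k$, a rooted binary tree decomposition with width at most $3k+2$, depth $O(\log\nu)$ and $O(\nu)$ bags can be found in linear time [2]. Regard each current domain as a unary table with entries 0 and $\infty$. Assign every table to one bag that contains its scope.

For a tuple $\tau$ on a bag $B$, let $c_B(\tau)$ be the sum of the tables assigned to $B$. Define, from the leaves upwards,
$$U_B(\tau)=c_B(\tau)+\sum_{C\text{ child of }B}E_C(\tau),$$
where $E_C(\tau)$ is the minimum of $U_C(\tau')$ over the tuples $\tau'$ on $C$ that agree with $\tau$. These quantities are counters. A removal changes them only along one path to the root, at cost $d^{O(k)}\log\nu$.

For a pair $(i,a)$, take the path $B_0,\dots,B_j$ from the root to a bag containing $x_i$. Form a layered graph whose layers are the tuples on these bags. Join $\tau$ on $B_l$ to each agreeing tuple on $B_{l+1}$. The length of this arc is $c_{B_l}(\tau)$, plus $E_C(\tau)$ if $B_l$ has another child $C$. Store this sum as a counter shared by all pairs. Join $s$ to the first layer with length $-\min(K,\nu W)$. Join each $\tau$ in the last layer that has $x_i=a$ to $t$, with length $U_{B_j}(\tau)$.

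Unrolling the recurrence shows that the $s$–$t$ distance is $\mu(i,a)-\min(K,\nu W)$. The graph has $O(\log\nu)$ layers and $d^{O(k)}\log\nu$ arcs, and $\mu$ is the minimum of $U_{B_0}$. Apply Lemma 2 to each of the at most $\nu d$ pairs, and process events as in Theorem 4. ∎

## 6 Conclusion

For a fixed automaton and polynomially bounded integer costs, the soft `regular` constraint can be kept domain consistent along a branch in time near-linear in the number of variables. For the Hamming and edit distances and any automaton, the sequence variables can be filtered along a branch in almost the time needed to build the layered graph. The weighted soft `gcc` needs only linear work beyond one flow computation.

We have not implemented these algorithms. Those of Theorems 2, 3(a) and 4 use only standard data structures, and it remains to find the horizon lengths at which the last two pay off in rostering. It is also open whether the factor $q^3$ can be lowered for automata with few transitions.
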